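\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title{\textbf{Spurious spectral peaks for linear models with dependent errors: the sup-norm threshold under Hannan's condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear regression model whose stationary errors satisfy Hannan's condition, and ask when the lag-window estimator of their spectral density converges in the supremum norm. For every law of $|\epsilon_0|$, we determine exactly the bandwidths $c_n$ that guarantee this convergence, in mean and in probability. With a moment of order $r$ the answer is $c_n=O(n^{(r-2)/(2r-2)})$. Beyond this threshold the estimator can have a spurious peak at a random frequency, even when it is consistent at each fixed frequency. With two moments, no bandwidth sequence is safe, even for martingale differences. By contrast, Wu's $2$-strong stability allows bandwidths of order $n/\log^2n$, and a median of lag-window estimators converges uniformly under Hannan's condition alone when $c_n=o(n/\log n)$.
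\end{abstract}

\section{Introduction}

Let
\[Y=X\beta+\epsilon\]
be a linear model with a deterministic design and strictly stationary errors with spectral density $f$. Hannan \cite{H} proved that the least squares estimator is asymptotically normal when the martingale projections of the errors have summable norms. The limiting covariance involves $f$: only $f(0)$ for the regular designs of Caron and Dede \cite{CD}, and the whole function for general designs \cite{C}.

Our starting point is the estimator $f_n^*$ that Caron and Dede build from the residuals. Under Hannan's condition and a restriction linking the bandwidth $c_n$ to the law of $|\epsilon_0|$, they prove that $\sup_\lambda\E|f_n^*(\lambda)-f(\lambda)|\to0$. We ask for which bandwidths the supremum can be moved inside the expectation. This is needed to trust the peaks of the estimated spectrum, or to estimate the covariance matrix of the errors in operator norm.

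We answer with two necessary and sufficient conditions on the quantile function of $|\epsilon_0|$, one for convergence in mean and one for convergence in probability. With four moments, the theorem of \cite{CD} allows $c_n=o(n^{1/2})$, whereas uniform consistency is guaranteed exactly when $c_n=O(n^{1/3})$. The obstruction comes from large errors placed at lacunary times. They contribute almost nothing at a fixed frequency, but some random frequency always aligns their signs. Taking a median over a few segments of the sample removes the obstruction.

The maximal deviation of lag-window estimators was studied by Woodroofe and Van Ness \cite{WV} for linear processes, and by Liu and Wu \cite{LW} with the physical dependence measure of Wu \cite{W}. Xiao and Wu \cite{XW} obtain the rate $\sqrt{c_n\log c_n/n}$ when this measure decays polynomially in $\mathbb L^r$, $r>4$; see also \cite{WZ} for moments and \cite{KLP} for confidence bands. When it is summable in $\mathbb L^r$, $2<r\le4$, the bound of Wu and Pourahmadi \cite{WP} covers $c_n=o(n^{1-2/r})$. These conditions are sufficient ones, and they measure dependence in a norm stronger than that of $\mathbb L^2$. We give no rates. On the other hand, we only measure dependence in $\mathbb L^2$, and under Hannan's condition our criteria are exact. In Wu's framework, our method gives uniform consistency with two moments and no decay rate, for $c_n=O(n/\log^2n)$.

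Section 2 fixes the framework and recalls the theorem of Caron and Dede. Section 3 states the criteria and the result on the median. Section 4 treats particular classes of processes and describes the counterexamples. The proofs are in Section 5.

\section{Hannan's condition and the lag-window estimator}

\subsection{Notations and definitions}

The design $X$ is a deterministic $n\times p$ matrix with $p$ fixed. Nothing else is assumed about it. The vector of residuals is $\hat\epsilon=(I-\Pi)\epsilon$, where $\Pi$ is the orthogonal projection onto the span of the columns of $X$.

Let $\mathbb T$ be an invertible, bimeasurable, measure-preserving map of $(\Omega,\F,\PP)$. Let $\F_t=\mathbb T^{-t}(\F_0)$ be a non-decreasing filtration with $\F_{-\infty}$ trivial, so that $\mathbb T$ is ergodic on $\F_\infty$. We write $\E_t=\E(\cdot\,|\F_t)$, $P_t=\E_t-\E_{t-1}$, and $\|\cdot\|_r$ for the norm of $\mathbb L^r(\Omega)$.

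\begin{defi}[Hannan process]
A sequence $\xi_t=\xi_0\circ\mathbb T^t$ is a Hannan process if $\xi_0$ is real, centered, square integrable and $\F_\infty$-measurable, and if
\[H(\xi)=\sum_{t\in\mathbb Z}\|P_0\xi_t\|_2<\infty .\]
\end{defi}

The covariances of a Hannan process satisfy $\sum_k|\gamma_\xi(k)|\le H(\xi)^2$. Hence its spectral density $f_\xi$ is continuous, and
\begin{equation}\label{basic}
2\pi f_\xi\le H(\xi)^2,\qquad \Big\|\sum_t x_t\xi_t\Big\|_2^2\le H(\xi)^2\sum_tx_t^2 .
\end{equation}

Let $Q_\xi(u)=\inf\{x\ge0:\PP(|\xi_0|>x)\le u\}$. Given a non-increasing, right-continuous function $Q:(0,1)\to[0,\infty)$ with $0<\int_0^1Q^2<\infty$, we denote by $\mathcal H(Q)$ the class of all Hannan processes, on any space and filtration as above, with $Q_\xi=Q$.

\subsection{The theorem of Caron and Dede}

Throughout, $(c_n)$ is a sequence of positive integers with $c_n\to\infty$ and $c_n/n\to0$, and $K(x)=\min\{1,(2-|x|)_+\}$. For a real sequence $x$ and an interval $G\subset\{1,\dots,n\}$, put
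\[f_G[x](\lambda)=\frac1{2\pi|G|}\sum_{t,t'\in G}K\Big(\frac{t-t'}{c_n}\Big)x_tx_{t'}\cos((t-t')\lambda).\]
We write $f_n[x]$ when $G=\{1,\dots,n\}$. The estimator of $f=f_\epsilon$ is $f_n^*=f_n[\hat\epsilon]$.

\begin{theo}[\cite{CD}]\label{thCD}
Let $\epsilon$ be a Hannan process, and let the design satisfy the conditions of Hannan's central limit theorem. If $c_n\E\big(\epsilon_0^2(1\wedge c_n\epsilon_0^2/n)\big)\to0$, then $\sup_\lambda\E|f_n^*(\lambda)-f(\lambda)|\to0$.
\end{theo}

This result serves for comparison and is not used in the proofs.

\section{Uniform estimation of the spectral density}

\subsection{The exact conditions on the bandwidth}

Let
\[D_n=\sup_{\lambda\in[-\pi,\pi]}|f_n^*(\lambda)-f(\lambda)|.\]

\begin{theo}\label{main}
Fix $Q$, the bandwidths $(c_n)$ and the designs.
\begin{enumerate}
\item[(i)] $\E D_n\to0$ for every $\epsilon\in\mathcal H(Q)$ if and only if
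\begin{equation}\label{B1}\tag{B1}
\limsup_{n\to\infty}\ c_n\int_0^{c_n/n}Q^2(u)\,du<\infty .
\end{equation}
\item[(ii)] $D_n\to0$ in probability for every $\epsilon\in\mathcal H(Q)$ if and only if
\begin{equation}\label{B2}\tag{B2}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sqrt n\int_0^{\eta c_n/n}Q(u)\,du=0 .
\end{equation}
\end{enumerate}
When a condition fails, the counterexample can be chosen adapted, with a symmetric marginal law. When \eqref{B1} fails, it can be chosen with $\limsup_n\E D_n=\infty$.
\end{theo}

\begin{Cor}\label{moments}
Let $2\le r\le\infty$. Then $D_n\to0$ in probability for every Hannan process with $\epsilon_0\in\mathbb L^r$ if and only if
\[c_n=O\big(n^{\frac{r-2}{2r-2}}\big),\]
the exponent being $1/2$ for $r=\infty$. In that case $\E D_n\to0$ as well.
\end{Cor}

\begin{Rem}
The classical bandwidths $n^{1/3}$ and $n^{1/5}$ thus require exactly $4$ and $8/3$ moments. For $r=4$ and $c_n=\lfloor n^{2/5}\rfloor$, Theorem~\ref{thCD} applies but uniform consistency can fail. For $r=2$, no sequence $c_n\to\infty$ is admissible.
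\end{Rem}

\begin{Rem}
By the Cauchy--Schwarz inequality, \eqref{B1} implies \eqref{B2}. For a Gaussian marginal law, both mean $c_n=O(\sqrt{n/\log n})$. They differ in general: if $Q(u)=u^{-1/2}/\log(1/u)$ near $0$, they read $c_n=O(\log n)$ and $c_n=O(\log^2n)$.
\end{Rem}

\begin{Rem}\label{variants}
Theorem~\ref{main} remains true for every even, continuous, compactly supported kernel that equals $1$ at $0$ and has an integrable Fourier transform. It also remains true if $D_n$ is replaced by the operator norm of $\hat\Gamma_n-\Gamma_n$. Here $\Gamma_n$ is the covariance matrix of the errors, and $\hat\Gamma_n=\big[\int_{-\pi}^\pi e^{\ii(t-t')\lambda}f_n^*(\lambda)d\lambda\big]_{t,t'\le n}$ is the tapered estimator used in \cite{C}.
\end{Rem}

\subsection{A median estimator}

The restrictions above are due to the estimator. Let $G_1,\dots,G_m$ be consecutive intervals of $\{1,\dots,n\}$ of length $N=\lfloor n/m\rfloor$, with $m=m_n$, and define
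\[\tilde f_n(\lambda)=\operatorname{median}\big\{f_{G_g}[\hat\epsilon](\lambda):1\le g\le m\big\}.\]
This is the median-of-means device \cite{NY}. Medians of periodograms are already used in signal processing to resist transients \cite{A}.

\begin{theo}\label{median}
Assume that $\log c_n=O(m_n)$ and $m_nc_n=o(n)$. Then, for every Hannan process, $\sup_\lambda|\tilde f_n(\lambda)-f(\lambda)|\to0$ in probability.
\end{theo}

With $m_n=\lceil\log c_n\rceil$, this covers every $c_n=o(n/\log n)$, whatever the marginal law.

\section{Examples of stationary processes}

\subsection{$2$-strong stability}

Let $\xi_t$ be a fixed function of $(\dots,\omega_{t-1},\omega_t)$, where the $\omega_t$ are i.i.d. Let $\xi_t^\circ$ be obtained by replacing $\omega_0$ with an independent copy, and put $\delta_t(\xi)=\|\xi_t-\xi_t^\circ\|_2$. A centered process of this form is $2$-strong stable if $\Delta(\xi)=\sum_{t\ge0}\delta_t(\xi)<\infty$. By Theorem 1 of \cite{W}, $H(\xi)\le\Delta(\xi)$ for the filtration generated by the $\omega_t$.

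\begin{theo}\label{wu}
If $\epsilon$ is $2$-strong stable and $c_n=O(n/\log^2n)$, then $\E D_n\to0$.
\end{theo}

The supremum norm therefore separates the two dependence conditions compared in \cite{CD}. We do not know whether this range extends to $c_n=o(n/\log n)$.

\subsection{Processes with lacunary bursts}\label{secbursts}

For each $k\ge1$, take integers $n_k$ (increasing in $k$) and $q_k\ge1$, an even integer $\ell_k\ge2$, and a number $\rho_k>0$, such that
\begin{equation}\label{param}
w_k:=q_k(8^{\ell_k}+1)\le c_{n_k}\le2^{-k-1}n_k,\qquad \rho_k\le1/n_k .
\end{equation}
Then $\rho_0:=1-\sum_{k\ge1}\rho_kw_k\ge1/2$. Take also a random variable $A^0$ and random vectors $A^k=(A^k_0,\dots,A^k_{q_k-1})$, all non-negative and square integrable.

A \emph{word} of type $k\ge1$ has $w_k$ sites, numbered from $0$, and carries one copy of $A^k$. For $1\le d\le\ell_k$, its $d$-th \emph{cluster} consists of the sites $q_k8^d+j$, $0\le j<q_k$. The site $q_k8^d+j$ has amplitude $A^k_j$ and delay $j$. The other sites are \emph{ordinary}: they have delay $0$ and independent amplitudes distributed as $A^0$. A word of type $0$ is a single ordinary site.

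Concatenate i.i.d.\ words, the type $k\ge0$ having probability $p_k=\rho_k/\sum_{j\ge0}\rho_j\le2\rho_k$, and take the stationary version of this renewal sequence. The mean length of a word is $1/\sum_j\rho_j$, so a word of type $k$ starts at a given time with probability $\rho_k$. Let $a_t$ and $\tau_t$ be the amplitude and the delay at time $t$. With i.i.d.\ uniform signs $(\zeta_t)$, independent of the words, set
\[\epsilon_t=a_t\,\zeta_{t-\tau_t}.\]
Each cluster and each ordinary site thus has its own sign.

\begin{prop}\label{bursts}
Put $h_k=\sqrt{\rho_k\ell_k}\sum_j\|A_j^k\|_2$ and $\Sigma_k=\ell_k\sum_jA_j^k$. If $\sum_kh_k<\infty$, then $\epsilon$ is an adapted Hannan process with a symmetric marginal law. Moreover, for $k\ge1$ and $x>0$,
\begin{equation}\label{lower}
\PP\Big(\sup_\lambda|f_{n_k}[\epsilon](\lambda)-f(\lambda)|\ge x\Big)\ge\frac{n_k\rho_k}{24}\,\PP\big(\Sigma_k^2\ge8\pi n_kx\big).
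\end{equation}
\end{prop}

\subsection{Martingale differences}

Take $q_k=1$, $\ell_k=4^k$, $\rho_k=1/n_k$, $A^0=1$ and $A_0^k=k\sqrt{n_k}/\ell_k$, with $n_k$ large enough for \eqref{param}. All delays vanish, $h_k=k2^{-k}$ and $\Sigma_k^2=k^2n_k$. Since errors can be replaced by residuals (Proposition~\ref{resid} below), we obtain the following.

\begin{Cor}
For every bandwidth sequence $(c_n)$, there is a stationary ergodic sequence of square integrable martingale differences for which $D_n$ is not bounded in probability.
\end{Cor}

\section{Proofs}

Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

\subsection{Theorem~\ref{main}: sufficiency}

For an integer $b\ge1$, an interval $G$ and a real sequence $x$, let $B_s=G\cap(s,s+b]$ and
\[S_s(\lambda)=\sum_{t\in B_s}x_te^{\ii(t-s)\lambda},\qquad T_G(x,\lambda)=\Big(\frac1{2\pi|G|b}\sum_s|S_s(\lambda)|^2\Big)^{1/2}.\]
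Here $s$ runs over the integers with $B_s\ne\emptyset$, and each $t\in G$ lies in exactly $b$ windows $B_s$. The map $x\mapsto T_G(x,\lambda)$ is a seminorm, and its square is the lag-window statistic with weights $(1-|t-t'|/b)_+$. Writing the trapezoid as a difference of triangles, as in \cite{PR}, gives
\begin{equation}\label{trap}
f_G[x](\lambda)=2\,T_G(x,\lambda)^2\big|_{b=2c_n}-T_G(x,\lambda)^2\big|_{b=c_n}.
\end{equation}
When $G=\{1,\dots,n\}$ we drop the index, and we put $T^*(x)=\sup_\lambda T(x,\lambda)$.

Let $\Lambda=\{2\pi j/(8b):0\le j<8b\}$. A trigonometric polynomial $F$ of degree at most $b$, with values in a finite-dimensional normed space, satisfies
\begin{equation}\label{grid}
\sup_\lambda\|F(\lambda)\|\le2\max_{\lambda\in\Lambda}\|F(\lambda)\|.
\end{equation}
Indeed, Bernstein's inequality \cite{Z}, applied to linear functionals of $F$, gives $\sup\|F'\|\le b\sup\|F\|$, and every point of the circle is within $\pi/(8b)$ of $\Lambda$.

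Call a process $\xi_t=\xi_0\circ\mathbb T^t$ \emph{elementary} if it is bounded and if, for some $J\ge1$, $\xi_0$ is $\F_J$-measurable and $\E_{-J}\xi_0=0$. The proof rests on three propositions.

\begin{prop}\label{resid}
For every interval $G$, $\ \E\sup_\lambda|f_G[\hat\epsilon]-f_G[\epsilon]|\le CpH(\epsilon)^2c_n/|G|$.
\end{prop}

\begin{prop}\label{elem}
Let $\xi$ be elementary, and let $G_1,\dots,G_m$ be as in Section 3.2. If $b\to\infty$ and $b(m+\log b)=o(n)$, then
\[\E\sup_\lambda\frac1m\sum_{g=1}^m\Big(T_{G_g}(\xi,\lambda)-\sqrt{f_\xi(\lambda)}\Big)^2\longrightarrow0 .\]
\end{prop}

\begin{prop}\label{maximal}
Let $\xi$ be a Hannan process, $H=H(\xi)$ and $b<n$. Then
\begin{equation}\label{max1}
\E\,T^*(\xi)^2\le CH^2+CH\Big(b\int_0^{b/n}Q_\xi^2\Big)^{1/2}.
\end{equation}
For $x>0$, $\eta\in(0,1)$ and $\alpha=\sqrt n\int_0^{\eta b/n}Q_\xi$,
\begin{equation}\label{max2}
\PP(T^*(\xi)>x)\le C\,\frac{H^2+H\alpha/\eta}{x^2}+C\,\frac\alpha x .
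\end{equation}
\end{prop}

\begin{proof}[Proof of the sufficiency]
Let $b=c_n$ or $b=2c_n$, and put $Z_n=\sup_\lambda|T(\epsilon,\lambda)-\sqrt{f(\lambda)}|$. By \eqref{trap}, Proposition~\ref{resid} and the boundedness of $f$, it is enough to show that $Z_n\to0$ in $\mathbb L^2$ under \eqref{B1}, and in probability under \eqref{B2}. Since $Q$ is bounded away from zero near $0$, either condition forces $c_n=O(\sqrt n)$. So Proposition~\ref{elem} applies with $m=1$.

We use a truncated form of the approximation in \cite{CD}. For $0<M<\|\epsilon_0\|_\infty$, let
\[\bar\epsilon_0=(\epsilon_0\wedge M)\vee(-M),\qquad \epsilon_0'=\E_J\bar\epsilon_0-\E_{-J}\bar\epsilon_0,\qquad\epsilon''=\epsilon-\epsilon'.\]
The process $\epsilon'$ is elementary, and
\[H'':=H(\epsilon'')\le\sum_{|u|\ge J}\|P_u\epsilon_0\|_2+2J\|\epsilon_0-\bar\epsilon_0\|_2 .\]
Choosing $J$ and then $M$ makes $H''$ as small as we wish. Since $M<Q(0+)$, we also have $Q_{\epsilon''}\le Q+2M\le3Q$ on a neighbourhood of $0$.

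By Fej\'er's theorem, $\sqrt{f_\xi(\lambda)}=\lim_n(2\pi n)^{-1/2}\|\sum_{t=1}^n\xi_te^{\ii t\lambda}\|_2$ is a seminorm in $\xi$. With \eqref{basic}, this gives, for every $G$ and $\lambda$,
\begin{equation}\label{split}
\big|T_G(\epsilon,\lambda)-\sqrt{f(\lambda)}\big|\le\big|T_G(\epsilon',\lambda)-\sqrt{f_{\epsilon'}(\lambda)}\big|+T_G(\epsilon'',\lambda)+H''.
\end{equation}

Under \eqref{B1}, let $A$ be the upper limit in that condition. Then \eqref{split}, Proposition~\ref{elem} and \eqref{max1} give
\[\limsup_n\E Z_n^2\le C\big(H''^2+H''\sqrt A\big),\]
and we let $H''\to0$.

Under \eqref{B2}, put $\alpha(\eta)=\limsup_n\sqrt n\int_0^{2\eta c_n/n}Q$. Using \eqref{max2} instead, we get for $H''<x$
\[\limsup_n\PP(Z_n>3x)\le C\,\frac{H''^2+H''\alpha(\eta)/\eta}{x^2}+C\,\frac{\alpha(\eta)}x .\]
We let $H''\to0$, and then $\eta\to0$.
\end{proof}

\subsubsection{Proposition~\ref{resid}}

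\begin{proof}
As in \cite{CD}, we compare the lags one by one. The sum of the products at a given lag within $G$ is $x^\top Lx$, for a matrix $L$ of operator norm at most $1$. We have
\[\hat\epsilon^\top L\hat\epsilon-\epsilon^\top L\epsilon=-\epsilon^\top\Pi L\epsilon-\epsilon^\top(I-\Pi)L\Pi\epsilon .\]
Both matrices on the right have rank at most $p$ and norm at most $1$. By their singular value decompositions, the Cauchy--Schwarz inequality and \eqref{basic}, the right side has $\mathbb L^1$ norm at most $2pH(\epsilon)^2$. Fewer than $4c_n$ lags have a non-zero weight.
\end{proof}

\subsubsection{Proposition~\ref{elem}}

\begin{proof}
In this proof the constants may depend on $J$ and $M=\|\xi_0\|_\infty$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, we may bound $|T_{G_g}^2-f_\xi|$ instead.

We have $\gamma_\xi(k)=0$ for $|k|\ge2J$, and $N\to\infty$. By the $\mathbb L^1$ ergodic theorem, the contribution of the lags $|k|<2J$ to $T_{G_g}^2$ converges to $f_\xi$ uniformly in $\lambda$, in mean. By stationarity, the mean error does not depend on $g$.

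The other lags contribute $V_g(\lambda)/(\pi N)$, where
\[V_g=\sum_{t\in G_g}\xi_tL_t,\qquad L_t=\sum_{t'\in G_g,\ t'\le t-2J}\Big(1-\frac{t-t'}b\Big)_+\xi_{t'}\cos((t-t')\lambda)\quad(t\in G_g).\]
Put $L_t=0$ outside the $G_g$. By \eqref{grid} and $mN\ge n/2$, it remains to prove that $\E\max_\Lambda\sum_g|V_g|=o(n)$.

Fix $\lambda$ and split $L_t$ according to the class of $t'$ modulo $2J$. Conditionally on $\F_{t-b-J}$, each part is a sum of at most $b$ martingale differences bounded by $M$. By Azuma's inequality, there is $\kappa=\kappa(J,M)>0$ such that
\[\E_{t-b-J}\exp(\kappa L_t^2/b)\le2 .\]
Since $L_{t-b}$ is $\F_{t-b-J}$-measurable, this bound can be iterated along each class of $t$ modulo $b$. Jensen's inequality over the $b$ classes then shows that $\Sigma=\sum_tL_t^2$ satisfies
\begin{equation}\label{expS}
\E\exp(\kappa\Sigma/b^2)\le2^{\lceil n/b\rceil}\le4^{n/b}.
\end{equation}

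Fix $\sigma\in\{-1,1\}^m$, and let $V$ be the part of $\sum_g\sigma_gV_g$ in which $t$ belongs to a given class modulo $2J$. The variable $L_t$ is $\F_{t-J}$-measurable and $\E_{t-J}\xi_t=0$. So $V$ is a martingale sum, and Hoeffding's lemma gives $\E\exp(2\theta V-2\theta^2M^2\Sigma)\le1$. If $2\theta^2M^2b^2\le\kappa$, the Cauchy--Schwarz inequality, Jensen's inequality and \eqref{expS} yield
\[\E e^{\theta V}\le\big(\E e^{2\theta^2M^2\Sigma}\big)^{1/2}\le e^{C\theta^2nb}.\]
Let $y=\log(2^m\cdot8b)$. The choice $\theta=\sqrt{y/(nb)}$ is allowed for large $n$, because $yb=o(n)$. Hence
\[\E\max_{\lambda\in\Lambda,\,\sigma}V\le y/\theta+C\theta nb\le C\sqrt{nby}=o(n).\]
Summing over the $2J$ classes ends the proof.
\end{proof}

\subsubsection{Proposition~\ref{maximal}}

Here the sums $S_s$ are built from $\xi$ on $G=\{1,\dots,n\}$. Put
\[\Theta_{s,u}=\sum_{t\in B_s}|P_u\xi_t|,\qquad\Theta_u=\sum_{t=1}^n|P_u\xi_t| .\]
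For all $\lambda$ simultaneously,
\begin{equation}\label{theta}
|P_uS_s(\lambda)|\le\Theta_{s,u}\le\Theta_u,\qquad\frac1b\sum_s\Theta_{s,u}=\Theta_u,\qquad\sum_u\E\Theta_u^2\le nH^2 .
\end{equation}
The last bound holds because $\|\Theta_u\|_2\le H$ and $\sum_u\|\Theta_u\|_2\le nH$.

Write $|\cdot|_\nu$ for the norm of $\ell^\nu(\Lambda)$. For $\nu\ge2$, martingale differences $d_u$ with values in $\mathbb R^\Lambda$ satisfy (see Pinelis \cite{P})
\begin{equation}\label{smooth}
\E\Big|\sum_ud_u\Big|_\nu^2\le(\nu-1)\sum_u\E|d_u|_\nu^2 .
\end{equation}
For $\nu=2$ this is orthogonality. Larger values are only needed for Theorem~\ref{wu}.

The next lemma is the main step. Its bound does not involve the size of $\Lambda$.

\begin{lem}\label{key}
Let $\nu\ge2$. Let $U_s(\lambda)$, $\chi_s$ and $R$ be non-negative square integrable random variables such that, for all $s$ and all $\lambda\in\Lambda$,
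\[|S_s(\lambda)|\le U_s(\lambda)+\chi_s,\qquad|U_s|_\nu\le R .\]
Put $\chi_s^*=\sup_u\E_u\chi_s$ and $W'=b^{-1}\sum_s(\chi_s^*)^2$. Then $\sqrt n\,T^*(\xi)\le\sqrt W+\sqrt{W'}$, where $W\ge0$ satisfies
\[\E W\le nH^2+16\sqrt{(\nu-1)n}\,H\|R\|_2 .\]
\end{lem}

\begin{proof}
Let $W=\max_\Lambda b^{-1}\sum_s(|S_s(\lambda)|-\chi_s^*)_+^2$. The first assertion follows from \eqref{grid} and Minkowski's inequality.

For $a\ge0$, let $\pi_a$ be the projection of $\mathbb C$ onto the disc $\{|z|\le a\}$, and let $g_a(z)=z-\pi_a(z)$. Then $|g_a(z)|=(|z|-a)_+$. For $a'\ge a$ and $y\in\mathbb C$,
\begin{equation}\label{disc}
|g_{a'}(z+y)|^2\le|z+y-\pi_a(z)|^2=|g_a(z)|^2+2\operatorname{Re}\big(\overline{g_a(z)}\,y\big)+|y|^2 .
\end{equation}
Let $g_{s,u}(\lambda)$ be the value of $g_a(z)$ at $a=\sup_{w\le u}\E_w\chi_s$ and $z=\E_uS_s(\lambda)$. Define
\[d_u(\lambda)=\frac1b\sum_s\operatorname{Re}\big(\overline{g_{s,u-1}(\lambda)}\,P_uS_s(\lambda)\big).\]
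Sum \eqref{disc} over $s$ and over $-v<u\le v$. By \eqref{theta},
\begin{equation}\label{tele}
\frac1b\sum_s\big(|\E_vS_s(\lambda)|-\chi_s^*\big)_+^2\le\frac1b\sum_s|\E_{-v}S_s(\lambda)|^2+2\sum_{-v<u\le v}d_u(\lambda)+\sum_u\Theta_u^2 .
\end{equation}

The hypothesis gives $|g_{s,u}(\lambda)|\le\E_uU_s(\lambda)$. Hence $|g_{s,u}|_\nu\le R_u:=\sup_{w\le u}\E_wR$, and so $|d_u|_\nu\le R_{u-1}\Theta_u$ by \eqref{theta}. Consider the martingale $\mathcal M_w=\sum_{-v<u\le w}d_u/R_{u-1}$, with $0/0=0$. By \eqref{smooth} and Doob's inequality,
\[\E\max_{w\le v}|\mathcal M_w|_\nu^2\le4(\nu-1)nH^2 .\]
Since $R_u$ is non-decreasing, summation by parts gives
\[\Big|\sum_{-v<u\le v}d_u\Big|_\nu\le2R_v\max_{w\le v}|\mathcal M_w|_\nu .\]
As $\|R_v\|_2\le2\|R\|_2$, the right side has expectation at most $8\sqrt{(\nu-1)n}\,H\|R\|_2$.

Now take the maximum over $\Lambda$ in \eqref{tele}, take expectations, and let $v\to\infty$. The result follows because $\E_vS_s\to S_s$ and $\E_{-v}S_s\to0$ in $\mathbb L^2$.
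\end{proof}

\begin{proof}[Proof of Proposition~\ref{maximal}]
We use the lemma with $\nu=2$, together with Parseval's identity $|S_s|_2^2=8b\sum_{t\in B_s}\xi_t^2$.

For \eqref{max1}, take $U_s=|S_s|$, $\chi_s=0$, $M=Q_\xi(b/n)$ and
\[R^2=8b\Big(bM^2+\sum_{t=1}^n(\xi_t^2-M^2)_+\Big).\]
Then $\E R^2=8bn\int_0^{b/n}Q_\xi^2$, and \eqref{max1} follows.

For \eqref{max2}, take $M=Q_\xi(\eta b/n)$, so that $bM\le\alpha\sqrt n/\eta$. Let $U_s$ be the modulus of the sum $S_s$ built from $(\xi_t\wedge M)\vee(-M)$. Let $\chi_s=\sum_{t\in B_s}(|\xi_t|-M)_+$ and $R=\sqrt8\,bM$. The lemma gives $\E W\le Cn(H^2+H\alpha/\eta)$.

It remains to bound $W'$. The variable $\chi=\sum_{t=1}^n(|\xi_t|-M)_+$ equals $b^{-1}\sum_s\chi_s$, dominates every $\chi_s$, and satisfies $\E\chi\le\alpha\sqrt n$. Doob's weak inequality gives $\PP(\max_s\chi_s^*>y)\le\E\chi/y$ and, after integration, $\E(\chi_s^*\wedge y)^2\le2y\,\E\chi_s$. Therefore
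\[\PP(W'>y^2)\le\frac{\E\chi}y+\frac1{by^2}\sum_s\E(\chi_s^*\wedge y)^2\le\frac{3\alpha\sqrt n}y .\]
Take $y=x\sqrt n/2$, and apply Markov's inequality to $W$.
\end{proof}

\subsection{Proposition~\ref{bursts}}

\begin{proof}
Let $\F_t$ be generated by the words that start no later than $t$, their starting times, and the signs $\zeta_s$, $s\le t$. The current word, the position in it and the current sign form a stationary Markov chain that generates this filtration. The chain regenerates at the start of each word, and the word lengths are integrable and aperiodic because $p_0>0$. By the renewal theorem it is absolutely regular, so $\F_{-\infty}$ is trivial.

Write $\epsilon_t=\sum_{j\ge0}a_t\mathbf 1_{\tau_t=j}\,\zeta_{t-j}$. The variable $a_t\mathbf 1_{\tau_t=j}$ is determined by the word covering time $t-j$ and the position in it. Thus the $j$-th term is $\F_{t-j}$-measurable and centered given $\F_{t-j-1}$. Moreover,
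\[\|a_0\mathbf 1_{\tau_0=j}\|_2^2\le\mathbf 1_{j=0}\|A^0\|_2^2+\sum_{k\ge1:\,q_k>j}\rho_k\ell_k\|A_j^k\|_2^2 .\]
So the series converges in $\mathbb L^2$, its $j$-th term is $P_{t-j}\epsilon_t$, and $H(\epsilon)\le\|A^0\|_2+\sum_kh_k<\infty$. Adaptedness and symmetry are clear.

Fix $k$ and omit it from $n_k,q_k,\ell_k,\rho_k$. Let $E$ be the event that a word of type $k$ starts in $\{1,\dots,\lfloor n/2\rfloor\}$. The expected number of such words is $\rho\lfloor n/2\rfloor\ge n\rho/3$. After the first one, at most $n/2$ further words start in this range, and their types are i.i.d. The expected number is therefore at most $\PP(E)(1+np_k/2)\le2\PP(E)$. Hence $\PP(E)\ge n\rho/6$.

On $E$, consider the first such word. It lies inside $\{1,\dots,n\}$ by \eqref{param}. Given $E$, the total amplitude $\Sigma$ of its clusters has the law of $\Sigma_k$. Let $x^1$ and $x^2$ be the restrictions of $\epsilon$ to its first $\ell/2$ and its last $\ell/2$ clusters. Off $E$, let $x^1=x^2=0$. Put $y=\epsilon-x^1-x^2$. The four sequences
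\[\epsilon^{\sigma,\sigma'}=y+\sigma x^1+\sigma'x^2,\qquad\sigma,\sigma'\in\{-1,1\},\]
all have the law of $\epsilon$. Since $K=1$ on all lags within the word, we have on $E$
\begin{equation}\label{polar}
\sum_{\sigma,\sigma'}\sigma\sigma'\big(f_n[\epsilon^{\sigma,\sigma'}](\lambda)-f(\lambda)\big)=\frac4{\pi n}\sum_{t,t'}x_t^1x_{t'}^2\cos((t-t')\lambda).
\end{equation}

We now align the signs, by the classical mechanism behind Sidon's theorem on lacunary series \cite{Z}. Write the sign of the $d$-th cluster as $(-1)^{e_d}$ with $e_d\in\{0,1\}$, and choose
\[\lambda=\frac\pi q\sum_{d=1}^\ell e_d8^{-d}.\]
For $0\le j<q$, the phase $\lambda(q8^d+j)$ equals $\pi e_d+\varphi_{d,j}$ modulo $2\pi$, where
\[\varphi_{d,j}=\pi\sum_{d'>d}e_{d'}8^{d-d'}+\lambda j\in[0,2\pi/7].\]
As $\cos(2\pi/7)>1/2$, each summand on the right of \eqref{polar} is at least $|x_t^1||x_{t'}^2|/2$. The right side is thus at least $\Sigma^2/(2\pi n)$. On $E$, one of the four sequences therefore has a uniform error of at least $\Sigma^2/(8\pi n)$. A union bound gives \eqref{lower}.
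\end{proof}

\subsection{Theorem~\ref{main}: necessity}

\begin{proof}
We use the construction of Section~\ref{secbursts} with $\ell_k=k4^k$, and denote by $U$ a uniform variable on $(0,1)$. At step $k$ we also choose an interval $I_k\subset(0,c_{n_k}/n_k]$ with $\inf I_k>0$, such that:
\begin{itemize}
\item $|I_k|=\rho_k\ell_kq_k$, which is the probability that time $0$ lies in a cluster of type $k$;
\item the average of the laws of $A_0^k,\dots,A_{q_k-1}^k$ is the image under $Q$ of the uniform law on $I_k$.
\end{itemize}
In each case below, infinitely many $n$ are suitable at step $k$. We take for $n_k$ one so large that $c_{n_k}/n_k\le2^{-k-1}$ and, if $k\ge2$, $n_k>n_{k-1}$ and $c_{n_k}/n_k<\inf I_{k-1}$. The $I_k$ are then disjoint, with total length at most $1/2$. Let the law of $A^0$ be the image under $Q$ of the uniform law on the complement of their union. Then $|\epsilon_0|$ has the law of $Q(U)$, that is $Q_\epsilon=Q$.

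Fix $k$, and write $\ell=\ell_k$ and $\bar q=\lfloor c_n/(8^\ell+1)\rfloor$. For large $n$, $\bar q\ge1$ and $(\bar q+2)\ell\le c_n$.

\medskip\noindent\emph{Case where \eqref{B1} fails.} Take $q_k=\bar q$ and $L=\ell\bar q$. Since $Q$ is non-increasing,
\[L\int_0^{L/n}Q^2\ge\Big(\frac L{c_n}\Big)^2c_n\int_0^{c_n/n}Q^2 .\]
The ratio $L/c_n$ has a positive limit, so the left side exceeds $k$ for infinitely many $n$. For such an $n$, choose $I_k=(u,L/n]$, $u>0$, with $L\int_{I_k}Q^2=k$. Put $\rho_k=|I_k|/L\le1/n$, and let all the $A_j^k$ equal $Q(u+|I_k|U)$. Then
\[h_k^2=q_k\int_{I_k}Q^2=\frac k\ell=4^{-k},\qquad\rho_k\,\E\Sigma_k^2=L\int_{I_k}Q^2=k .\]
Integrating \eqref{lower} over $x$ gives $\E\sup_\lambda|f_{n_k}[\epsilon]-f|\ge k/(192\pi)$. By Proposition~\ref{resid}, $\E D_{n_k}\to\infty$.

\medskip\noindent\emph{Case where \eqref{B2} fails.} By monotonicity in $\eta$, there is $\delta>0$ such that $\limsup_n\sqrt n\int_0^{\eta c_n/n}Q>2\delta$ for every $\eta>0$. Put $v=\ell/n$. We have $(\bar q+2)v\ge\eta c_n/n$ for $\eta=\ell/(8^\ell+1)$, and
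\[\sqrt n\int_0^{2v}Q\le\Big(2\ell\int_0^{2v}Q^2\Big)^{1/2}\xrightarrow[n\to\infty]{}0 .\]
So, for infinitely many $n$,
\[\sqrt n\,vQ(v)\le\delta\qquad\text{and}\qquad\sqrt n\int_{2v}^{(\bar q+2)v}Q\ge\delta .\]
Let $\mu(q)=\sqrt n\,v\sum_{j=2}^{q+1}Q(jv)$, with $\mu(0)=0$. The second inequality gives $\mu(\bar q)\ge\delta$. Let $q_k\le\bar q$ be the least $q$ with $\mu(q)\ge\delta$. Take
\[\rho_k=1/n,\qquad I_k=(v,(q_k+1)v],\qquad A_j^k=Q((j+1+U)v).\]
Then $\Sigma_k\ge\sqrt n\,\mu(q_k)\ge\delta\sqrt n$, while
\[h_k\le\sqrt{\ell/n}\,\sum_{j=1}^{q_k}Q(jv)=\frac{\sqrt n\,vQ(v)+\mu(q_k-1)}{\sqrt\ell}\le2\delta\,2^{-k}.\]
By \eqref{lower}, the uniform error of $f_{n_k}[\epsilon]$ is at least $\delta^2/(8\pi)$ with probability at least $1/24$, for every $k$. By Proposition~\ref{resid}, $D_n$ does not tend to $0$ in probability.
\end{proof}

\subsection{Corollary~\ref{moments} and Remark~\ref{variants}}

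\begin{proof}[Proof of Corollary~\ref{moments}]
The condition says that $y_n=\sqrt n\,(c_n/n)^{1-1/r}$ is bounded. By H\"older's inequality, $c_n\int_0^{c_n/n}Q_\epsilon^2\le y_n^2\|\epsilon_0\|_r^2$, so it implies \eqref{B1}.

If $y_n$ is unbounded, choose $n_k\uparrow\infty$ with $y_{n_k}\ge4^k$ and $u_k=c_{n_k}/n_k<1$. The function $Q=\sum_k2^{-k}u_k^{-1/r}\mathbf 1_{(0,u_k)}$ belongs to $L^r(0,1)$. For $\eta\le1$ it satisfies $\sqrt{n_k}\int_0^{\eta u_k}Q\ge\eta2^k$, so \eqref{B2} fails.
\end{proof}

\begin{proof}[Proof of Remark~\ref{variants}]
Conditions \eqref{B1} and \eqref{B2} are unchanged when $c_n$ is replaced by a sequence of the same order. Proposition~\ref{resid} holds for any bounded weights carried by $O(c_n)$ lags.

Let $K_1(x)=\int\kappa(u)e^{\ii ux}du$, with $\kappa$ integrable, be supported in $[-a,a]$, $a\in\mathbb N$. The estimator with kernel $K_1$ equals $\int\kappa(u)F_n(\lambda+u/c_n)\,du$, where $F_n$ is the estimator with kernel $K$ and bandwidth $ac_n$. Sufficiency follows, since $f$ is uniformly continuous and $\int\kappa=1$. For necessity, run the construction with $\lfloor\eta c_n\rfloor$ in place of $c_n$, where $K_1\ge1/2$ on $[-\eta,\eta]$. The summands of \eqref{polar}, which are non-negative at the chosen frequency, then carry weights of at least $1/2$.

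Finally, the operator norm of $\hat\Gamma_n-\Gamma_n$ is at most $2\pi D_n$. Its quadratic form at the unit vector $n^{-1/2}(e^{\ii t\lambda})_{t\le n}$ is $2\pi$ times the statistic with weights $(1-|k|/n)K(k/c_n)$, minus a deterministic function of $\lambda$. That function cancels in \eqref{polar}, and the weights within a word are again at least $1/2$.
\end{proof}

\subsection{Theorem~\ref{median}}

Averaging the seminorms $T_{G_g}$, rather than their squares, removes the dependence on the marginal law.

\begin{lem}\label{l1}
For every Hannan process $\xi$,
\[\E\sup_\lambda\frac1m\sum_{g=1}^mT_{G_g}(\xi,\lambda)\le CH(\xi)\sqrt{1+\frac{\log(8b)}m}.\]
\end{lem}

\begin{proof}
Let $z_g(\lambda)=b^{-1/2}(S_s(\lambda))_s$ be built from $\xi$ on $G_g$, and viewed in a real Euclidean space. Then $|z_g(\lambda)|=\sqrt{2\pi N}\,T_{G_g}(\xi,\lambda)$. The coefficient of each $\xi_t$ in $z_g(\lambda)$ is a unit vector, so $\sum_g|P_uz_g(\lambda)|\le\Theta_u$.

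We use the standard exponential smoothing of the maximum. For $\tau>0$, put
\[\Psi_\lambda(z)=\sum_g\sqrt{\tau^2+|z_g(\lambda)|^2},\qquad\Phi(z)=\tau\log\sum_{\lambda\in\Lambda}e^{\Psi_\lambda(z)/\tau}.\]
Differentiate along a direction $y$ with $\max_\Lambda\sum_g|y_g(\lambda)|\le\theta$. Then $|\Psi_\lambda'|\le\theta$ and $\Psi_\lambda''\le\theta^2/\tau$. Give $\Lambda$ the probability weights proportional to $e^{\Psi_\lambda/\tau}$. The derivative $\Phi''$ is the mean of $\Psi_\lambda''$ plus $\tau^{-1}$ times the variance of $\Psi_\lambda'$. So $\Phi$ is Lipschitz and $\Phi''\le2\theta^2/\tau$.

Apply Taylor's formula along the martingale $(\E_uz)_{u\in\mathbb Z}$, which runs from $0$ to $z$. The linear terms are centered, so \eqref{theta} gives
\[\E\max_\Lambda\sum_g|z_g(\lambda)|\le\E\Phi(z)\le\tau\big(m+\log(8b)\big)+\frac{nH(\xi)^2}\tau .\]
It remains to optimize in $\tau$, and to use \eqref{grid} and $mN\ge n/2$.
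\end{proof}

\begin{proof}[Proof of Theorem~\ref{median}]
Let $b=c_n$ or $b=2c_n$. Average \eqref{split} over $G_1,\dots,G_m$, apply Proposition~\ref{elem} to $\epsilon'$ and Lemma~\ref{l1} to $\epsilon''$, and let $H''\to0$. This gives
\[\E\sup_\lambda\frac1m\sum_g\big|T_{G_g}(\epsilon,\lambda)-\sqrt{f(\lambda)}\big|\longrightarrow0 .\]
Since $c_n/N\to0$, Proposition~\ref{resid} also gives $\E\sup_\lambda m^{-1}\sum_g|f_{G_g}[\hat\epsilon]-f_{G_g}[\epsilon]|\to0$.

Fix $x>0$. With probability tending to $1$, these three averages (one for each $b$, and the last one) are at most $x/7$ at every $\lambda$. On this event, for each $\lambda$, at least $4m/7$ indices $g$ have all three deviations at most $x$. For these indices, \eqref{trap} and \eqref{basic} give
\[|f_{G_g}[\hat\epsilon](\lambda)-f(\lambda)|\le x+3x\big(x+2H(\epsilon)\big).\]
They form a strict majority, so the median satisfies the same bound.
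\end{proof}

\subsection{Theorem~\ref{wu}}

\begin{proof}
Let $\xi$ be $2$-strong stable and $\Delta=\Delta(\xi)$. Take $\nu=\log(8b)\ge2$, so that $|\Lambda|^{1/\nu}=e$, and put $M_s=\max_\Lambda|S_s(\lambda)|$. As in \eqref{theta}, $\sum_u\E\Theta_{s,u}^2\le b\Delta^2$. Applying \eqref{smooth} to the real and imaginary parts of $S_s=\sum_uP_uS_s$ gives
\[\E M_s^2\le2e^2\nu b\Delta^2 .\]
Replacing $\omega_u$ with an independent copy changes $M_s$ by at most $\sum_{t\in B_s}\delta_{t-u}(\xi)$ in $\mathbb L^2$. The conditional expectation of this change given $\F_u$ is $P_uM_s$. Hence
\[\operatorname{Var}M_s\le\sum_u\Big(\sum_{t\in B_s}\delta_{t-u}(\xi)\Big)^2\le|B_s|\Delta^2 .\]
Use Lemma~\ref{key} with $U_s(\lambda)=\E M_s$, $\chi_s=(M_s-\E M_s)_+$ and $R=e^2\sqrt{2\nu b}\,\Delta$. Doob's inequality gives $\E W'\le4n\Delta^2$, so
\begin{equation}\label{maxwu}
\E\,T^*(\xi)^2\le C\Delta(\xi)^2\Big(1+\log(8b)\sqrt{b/n}\Big).
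\end{equation}
The last factor is bounded for $b=c_n$ and $b=2c_n$.

Now let $\bar\epsilon_0=(\epsilon_0\wedge J)\vee(-J)$, $\epsilon_0'=\E(\bar\epsilon_0\,|\,\omega_{-J+1},\dots,\omega_0)-\E\bar\epsilon_0$ and $\epsilon''=\epsilon-\epsilon'$. The process $\epsilon'$ is elementary, and $\|\epsilon_0''\|_2\to0$ as $J\to\infty$. Truncation and conditional expectation are contractions, so $\delta_t(\epsilon')\le\delta_t(\epsilon)$. Thus
\[\delta_t(\epsilon'')\le2\min\{\delta_t(\epsilon),\|\epsilon_0''\|_2\},\]
and $\Delta(\epsilon'')\to0$ by dominated convergence. By \eqref{split}, Proposition~\ref{elem} with $m=1$, and \eqref{maxwu}, we get $Z_n\to0$ in $\mathbb L^2$. Then \eqref{trap} and Proposition~\ref{resid} give $\E D_n\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} B.~Allen, W.~G. Anderson, P.~R. Brady, D.~A. Brown and J.~D.~E. Creighton. FINDCHIRP: an algorithm for detection of gravitational waves from inspiraling compact binaries. \emph{Phys. Rev. D}, 85:122006, 2012.

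\bibitem{C} E.~Caron. Asymptotic distribution of least square estimators for linear models with dependent errors. arXiv:1806.05287, 2018.

\bibitem{CD} E.~Caron and S.~Dede. Asymptotic distribution of least squares estimators for linear models with dependent errors: regular designs. arXiv:1710.05963, 2017.

\bibitem{H} E.~J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete}, 26:157--170, 1973.

\bibitem{KLP} J.-P. Kreiss, A.~Leucht and E.~Paparoditis. Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density. arXiv:2407.12316, 2024.

\bibitem{LW} W.~Liu and W.~B. Wu. Asymptotics of spectral density estimates. \emph{Econometric Theory}, 26:1218--1245, 2010.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{P} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

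\bibitem{PR} D.~N. Politis and J.~P. Romano. Bias-corrected nonparametric spectral estimation. \emph{J. Time Ser. Anal.}, 16:67--103, 1995.

\bibitem{WV} M.~B. Woodroofe and J.~W. Van Ness. The maximum deviation of sample spectral densities. \emph{Ann. Math. Statist.}, 38:1558--1569, 1967.

\bibitem{W} W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.

\bibitem{WP} W.~B. Wu and M.~Pourahmadi. Banding sample autocovariance matrices of stationary processes. \emph{Statist. Sinica}, 19:1755--1768, 2009.

\bibitem{WZ} W.~B. Wu and P.~Zaffaroni. Uniform convergence of multivariate spectral density estimates. arXiv:1505.03659, 2015.

\bibitem{XW} H.~Xiao and W.~B. Wu. Covariance matrix estimation for stationary time series. \emph{Ann. Statist.}, 40:466--493, 2012.

\bibitem{Z} A.~Zygmund. \emph{Trigonometric Series}. Third edition, Cambridge University Press, 2002.

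\end{thebibliography}

\end{document}
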